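# Minimax Regret of Distribution-Free Newsvendor Pricing with Decision-Dependent Demand

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how well a newsvendor can choose a price and an order quantity from data when the demand distribution has no known form and moves with the price and with $d$ features. We extend the usual Wasserstein sensitivity condition to order $\beta$. The extension covers every random demand curve with $\beta$ bounded derivatives, whatever its law. Although the expected profit may have kinks for every $\beta$, the minimax regret from $N$ observations is $N^{-\rho}$ up to logarithmic factors, where
$$\rho=\min\Big\{\frac{\beta}{2\beta+d+1},\ \frac1{d+1}\Big\}.$$
Thus the joint decision is learned at the rate of smooth mean regression exactly when $(d-1)(\beta-1)\le2$. Beyond this threshold, further smoothness does not improve the exponent. The rate is attained by multilevel weights, which split the profit into scales and give each scale its own bandwidth. The upper bound extends to general decision-dependent programs with Lipschitz costs. Ordinary demand-independent sample weights, including nearest-neighbor, kernel and local polynomial weights, cannot beat $N^{-1/(d+3)}$ even when every demand curve is linear and the optimal price is given. Finally, a seller who learns online and sees only censored sales has minimax cumulative regret $\tilde\Theta(T^{1-\rho})$.

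## 1. Introduction

A price-setting newsvendor chooses a price and an order quantity before demand is realized. The price changes the whole distribution of demand, including the spread and the tails that determine the order. Most theory removes this complication by assuming that the price only shifts or rescales a fixed noise term.

Liu and Zhang (2023) study the problem without such an assumption. They weight historical demands by the similarity of their prices and features to the current ones, and they optimize the weighted model along an approximate gradient. They observe that this direction omits the response of demand to price. Accordingly, their bounds on the optimality gap contain a term that does not vanish as data accumulate. Their experiments suggest that the distribution-free approach loses little when a simple model is correct and gains much when it is wrong.

This leaves two questions. What is the statistical cost of making no assumption on the form of the distribution? And is weighting the historical samples the right way to use the data?

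The difficulty is the kink of the newsvendor profit. Suppose that demand is $2+B(p-p_0)$ with a random slope $B$. Every demand curve is a straight line, yet the expected profit has a kink at $p_0$, even after the order is optimized. A method that smooths profit across nearby observations therefore appears to be limited to the slow rate for Lipschitz functions. We show that this limit is real for ordinary sample weights, that a different method overcomes it, and that this method is optimal.

### 1.1. Model and Approach Overview

Let $k=d+1$ be the number of variables that affect demand. We write the kink of the profit as a sum of smooth pieces, where piece $j$ has height and width of order $2^{-j}$. Its expectation varies quickly with the price and features, so it needs a small bandwidth. It is also small, so it can be estimated from few observations. We therefore choose a separate bandwidth for each piece. The resulting errors form a geometric sequence whose two ends are $N^{-\beta/(2\beta+k)}$ and $N^{-1/k}$.

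The contributions are as follows.

1. We design the multilevel weights (MLW) algorithm and prove that its regret is of order $N^{-\rho}$, up to logarithms, simultaneously for all features (Theorem 1). No density, concavity or noise structure is required. The bound extends to Lipschitz costs with vector demand, and its exponent does not depend on the dimension of demand (Corollary 1).

2. We prove a matching lower bound, which holds even for adaptive price experiments (Theorem 2). At high confidence levels the bounds agree up to a constant, except for two pairs $(d,\beta)$.

3. We show that the same exponent governs online learning from censored sales (Theorem 3).

4. For random linear demand, we show that the optimal exponent is $1/\max\{2,k\}$, whereas demand-independent sample weights cannot exceed $1/(k+2)$ (Theorem 4).

Section 2 presents the model and the algorithm. Section 3 analyzes regret, Section 4 compares MLW with ordinary weights, and Section 5 concludes. All proofs are in the E-Companion.

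### 1.2. Relevant Literature

*Newsvendor pricing.* Petruzzi and Dada (1999) review the additive and multiplicative models. For online learning with additive noise and censored demand, Chen et al. (2024) obtain regret $\tilde\Theta(T^{3/5})$ when profit is twice smooth and not concave. Han et al. (2026) add features in a location model with density conditions. With Lipschitz dependence on features, their exponents are $(d+2)/(d+3)$ and, when the optimized profit is twice smooth in price, $(2d+3)/(2d+5)$. They name general conditional demand laws as a direction for future work. Both papers allow an unobserved lost-sales penalty, which our online model does not, so the results are not nested.

Zhang et al. (2026) allow a general price-dependent law with monotone expected sales. They obtain $\tilde\Theta(T^{2/3})$ with exogenous inventory and no features. Without inventory or features, Wang et al. (2021) obtain the exponent $(\beta+1)/(2\beta+1)$ for $\beta$-smooth revenue. Theorem 3 attains that exponent when $d=0$, although our objective is not smooth.

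*Distribution-free prescriptions.* Bertsimas and Kallus (2020) introduce weighted prescriptions and prove their asymptotic optimality, including when decisions affect uncertainty. Bertsimas and McCord (2018) give finite-sample guarantees under Lipschitz conditions. Harsha et al. (2021) and Sun and Yu (2026) develop regression-based methods for newsvendor pricing. The sensitivity condition that we extend is due to Perdomo et al. (2020). To our knowledge, the minimax regret under its higher-order form has not been determined before.

*Related techniques.* The rate $N^{-\beta/(2\beta+k)}$ for mean regression is due to Stone (1982). Telescoping over scales is the idea of multilevel Monte Carlo (Giles 2008). Tang and Yang (2025) use scale-by-scale regression to estimate conditional distributions that have smooth densities on smooth manifolds. Our online policy uses elimination with optimal design, in the tradition of Kiefer and Wolfowitz (1960) and Ruan et al. (2021). Like Zhang et al. (2026), it reuses each sale for all lower inventory levels. The averaging step in our lower bound follows Auer et al. (2002).

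## 2. Model Description

### 2.1. Model and Assumptions

Let $c$ be the unit cost and $s$ the salvage value. Prices lie in $[\underline p,\bar p]$, where $s<c<\underline p<\bar p$. Features lie in $[0,1]^d$, where $d\ge0$. Write $x=(p,z)\in\mathcal X=[\underline p,\bar p]\times[0,1]^d$, and let $D(x)$ have the demand distribution at $x$. The expected profit of ordering $q\ge0$ is
$$\Pi(p,q;z)=\mathbb E\big[p(D(x)\wedge q)-cq+s(q-D(x))^+\big]=(p-c)q+(p-s)\,\mathbb E\big[(D(x)-q)\wedge0\big].\tag{1}$$
The regret is $\mathrm{Reg}(p,q;z)=\sup_{p',q'}\Pi(p',q';z)-\Pi(p,q;z)$. The critical ratio is $\tau(p)=(p-c)/(p-s)$.

For a continuous function $g$, let $|g|_i$ be the largest supremum norm among its weak partial derivatives of orders $1,\dots,i$. Fix an integer $\beta\ge1$.

**Assumption 1 (Sensitivity of order $\beta$).** We have $0\le D(x)\le L$. For every smooth $\varphi$, the function $x\mapsto\mathbb E\varphi(D(x))$ is continuous and
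$$\big|\mathbb E\varphi(D(\cdot))\big|_i\le L\,|\varphi|_i,\qquad i=1,\dots,\beta.$$

By Kantorovich–Rubinstein duality, the case $\beta=1$ says that the demand law is Lipschitz in earth mover's distance. This is the sensitivity assumption of Liu and Zhang (2023), applied to both price and features. For general $\beta$, it says that smooth statistics of demand vary smoothly.

**Proposition 1 (Examples).** Assumption 1 holds, with $L$ depending only on $L'$, $\beta$ and $k$, in each of the following cases.

(a) $D(x)=g(x,\omega)$, where $0\le g\le L'$, $|g(\cdot,\omega)|_\beta\le L'$ for every $\omega$, and $\omega$ has any law.

(b) $D(x)$ has a density $f(y\mid x)$ with respect to a fixed measure $\nu$ on $[0,L']$, and $\int|f(y\mid\cdot)|_\beta\,\nu(dy)\le L'$.

Case (a) includes additive, multiplicative and random-coefficient demand. It allows atoms and crossing curves. Case (b) includes integer demand, such as a binomial count with a smooth purchase probability.

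**Assumption 2 (Historical data).** The pairs $(x^i,D^i)$, $i\le N$, are i.i.d. Given $x^i$, the demand $D^i$ is distributed as $D(x^i)$. The unknown density of $x^i$ relative to the uniform law on $\mathcal X$ lies in $[\mu,1/\mu]$.

Throughout, $N\ge2$. The letter $C$ denotes positive constants that depend only on $\beta,d,L,\mu,s,c,\underline p,\bar p$ and may change from line to line.

### 2.2. Multilevel Weights

Fix a smooth $\zeta:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-1]$ and $0$ on $[0,\infty)$. Define
$$\psi_0(t)=t\zeta(t),\qquad \psi_j(t)=t\big(\zeta(2^jt)-\zeta(2^{j-1}t)\big)\quad(j\ge1).$$
For $j\ge1$ we have $\psi_j(t)=2^{-j}\psi(2^jt)$, where $\psi(v)=v(\zeta(v)-\zeta(v/2))$ is supported in $[-2,0]$. The sum of $\psi_0,\dots,\psi_J$ is $t\zeta(2^Jt)$. Hence
$$\sup_{|t|\le L}|\psi_j(t)|\le C2^{-j},\qquad|\psi_j|_\beta\le C2^{j(\beta-1)},\qquad\Big|t\wedge0-\sum_{j=0}^J\psi_j(t)\Big|\le2^{-J}.\tag{2}$$

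Choose $\lambda\in[1,N]$, and put $n=N/\lambda$ and $J=\lfloor k^{-1}\log_2n\rfloor$. For $0\le j\le J$, define the bandwidth and the target error of level $j$ by
$$h_j=2^{-j}\Big(\frac{2^{jk}}n\Big)^{\frac1{2\beta+k}},\qquad e_j=2^{-j}\Big(\frac{2^{jk}}n\Big)^{\frac\beta{2\beta+k}}.$$
These choices balance bias and noise. Direct substitution gives
$$2^{j(\beta-1)}h_j^\beta=e_j=\frac{2^{-j}}{\sqrt{nh_j^k}},\qquad nh_j^k\ge1,\qquad 2^{-J}\le Ce_J.\tag{3}$$
The sequence $e_j$ is geometric, with $e_0=n^{-\beta/(2\beta+k)}$ and $e_J\le2n^{-1/k}$. Its ratio is one exactly when $(d-1)(\beta-1)=2$. We call these two pairs, $(d,\beta)=(2,3)$ and $(3,2)$, *critical*. Thus
$$r(n):=\sum_{j=0}^Je_j\le\begin{cases}Cn^{-\rho}\log(2n)&\text{for a critical pair,}\\ Cn^{-\rho}&\text{otherwise.}\end{cases}\tag{4}$$

At level $j$, divide each side of $\mathcal X$ into $\lceil1/h_j\rceil$ equal parts. Let $Q_j(x)$ be the resulting box that contains $x$. Let $U_j(x)\in\mathbb R^M$ list the monomials of degree less than $\beta$ in the coordinates that rescale this box to $[0,1]^k$. Then $\|U_j(x)\|^2\le M$.

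To cover the online problem as well, we let record $i$ carry an order quantity $q^i$ and marks $b^i_j\in\{0,1\}$, which say whether level $j$ uses the record. Under Assumption 2 we set $q^i=L$ and $b^i_j=1$.

**Definition 1 (Multilevel weights).** For a level-$j$ box $Q$ and an order $q\in[0,L]$, let
$$\mathcal I_j(Q,q)=\{i:x^i\in Q,\ q^i\ge q,\ b^i_j=1\},\qquad G_j(Q,q)=\lambda I+\sum_{i\in\mathcal I_j(Q,q)}U_j(x^i)U_j(x^i)^\top.$$
For $x\in Q$, set $w^i_j(x,q)=U_j(x)^\top G_j(Q,q)^{-1}U_j(x^i)$ if $i\in\mathcal I_j(Q,q)$, and zero otherwise. The approximate profit is
$$\hat\Pi(p,q;z)=(p-c)q+(p-s)\sum_{j=0}^J\sum_{i=1}^Nw^i_j(x,q)\,\psi_j(D^i-q).\tag{5}$$

Each $\psi_j$ vanishes on $[0,\infty)$. Therefore (5) is unchanged if $D^i$ is replaced by the sales $D^i\wedge q^i$.

Let $\mathcal A_K$ be the uniform grid on $[\underline p,\bar p]\times[0,L]$ with $K+1$ points on each side. Let $C_0=C_0(\beta,d)$ be the constant in Lemma 1 below.

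**Algorithm 1 (MLW).** *Input:* the data, a feature $z$ and a confidence level $\delta\in(0,1)$.

1. Set $\lambda=C_0\log(N^2/\delta)$.
2. Compute (5) at every point of $\mathcal A_N$.
3. Return a maximizer $(\hat p(z),\hat q(z))$.

For fixed $\beta$ and $d$, the running time is polynomial in $N$.

## 3. Regret Analysis of the MLW Algorithm

### 3.1. Preliminaries

Both upper bounds follow from one error estimate, which allows poor coverage and censoring.

**Lemma 1 (Uniform error).** There is a constant $C_0=C_0(\beta,d)$ with the following property. Suppose that Assumption 1 holds, the records are i.i.d., and $D^i$ is distributed as $D(x^i)$ given $x^i$, $q^i$ and the marks. Suppose that $\mathbb P(x^i\in Q,\ b^i_j=1)\le h_j^k/\mu$ for every level-$j$ box $Q$, and that $C_0\log(NK/\delta)\le\lambda\le N$. Then with probability at least $1-\delta$, for all $z$ and all $(p,q)\in\mathcal A_K$,
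$$|\hat\Pi-\Pi|(p,q;z)\le C\sum_{j=0}^Je_j\Big(1+Nh_j^k\,U_j(x)^\top\big[\mathbb EG_j(Q_j(x),q)\big]^{-1}U_j(x)\Big).$$

### 3.2. Regret Under Historical Data

**Theorem 1 (Upper bound).** Suppose that Assumptions 1 and 2 hold and $C_0\log(N^2/\delta)\le N$. With probability at least $1-\delta$, Algorithm 1 satisfies
$$\sup_z\ \mathrm{Reg}(\hat p(z),\hat q(z);z)\le C\Big(\frac{\log(N/\delta)}N\Big)^{\rho}.$$
For a critical pair, the right side is multiplied by $\log N$.

The benchmark is the global optimum of the true model. The next theorem shows that no method has a better exponent.

**Theorem 2 (Lower bound).** Let $L$ be sufficiently large in terms of $\beta$, $d$ and the price and cost parameters. Suppose that features are i.i.d. uniform and demands are fully observed. Consider any possibly randomized method that maps $N$ observations and a feature $z$ to a decision $(\hat p,\hat q)$.

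(a) Let the $N$ prices be chosen by any rule, possibly adaptive. Some demand model satisfying Assumption 1 has
$$\mathbb E\int\mathrm{Reg}(\hat p,\hat q;z)\,dz\ge N^{-\rho}/C.$$

(b) Let the $x^i$ be i.i.d. uniform. Fix $z$ and $e^{-N}\le\delta<1/16$. For some demand model satisfying Assumption 1, with probability greater than $\delta$,
$$\mathrm{Reg}(\hat p,\hat q;z)\ge\big(\log(1/\delta)/N\big)^\rho/C.$$

For $\delta\le1/N$ and noncritical pairs, Theorem 1 and part (b) agree up to a constant factor.

The two theorems give the cost of being distribution-free. With at most one feature, the exponent is that of mean regression for every $\beta$. The same is true with up to three features when $\beta=2$. Once $(d-1)(\beta-1)>2$, the fine structure of demand near the order quantity becomes the bottleneck, and the exponent stays at $1/(d+1)$.

The upper bound is not specific to the newsvendor.

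**Corollary 1 (General decision-dependent programs).** Let $p\in[0,1]^m$ be decisions that affect demand, and let $q\in[0,1]^{m'}$ be decisions that do not. Let demand take values in $[0,L]^{m''}$, and let the known cost $l(p,q,D)$ be Lipschitz. Suppose that Assumptions 1 and 2 hold, with test functions on $\mathbb R^{m''}$. Put $k=m+d$ and $\rho=\min\{\beta/(2\beta+k),1/k\}$. Then the bound of Theorem 1 is attainable, with the extra logarithm when $(k-2)(\beta-1)=2$. The constants may also depend on $l,m,m',m''$.

### 3.3. Regret Under Online Censored Sales

Now the seller starts without data. In period $t\le T$ she sees a feature $z_t$, chooses $(p_t,q_t)$, and observes only $D_t\wedge q_t$. The features are i.i.d. with an unknown density in $[\mu,1/\mu]$. Given the past, the feature and the decision, $D_t$ is distributed as $D(p_t,z_t)$. Leftover stock is salvaged in each period. The cumulative regret is $R_T=\mathbb E\sum_{t\le T}\mathrm{Reg}(p_t,q_t;z_t)$.

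The seller must learn from decisions that are already nearly optimal. She cannot afford to cover the whole price range, or to overstock in order to see demand. The following design problem resolves this conflict.

Let $A(z)\subseteq\mathcal A_K$ be nonempty sets that depend measurably on $z$. A *design* consists of measurable probabilities $\pi(\cdot\mid z)$ on $A(z)$ and measurable functions $0\le\pi_j\le\pi$ such that
$$\int\sum_{(p,q)}\pi_j(p,q\mid z)\,\mathbb 1\{(p,z)\in Q\}\,dz\le h_j^k\quad\text{for every level-}j\text{ box }Q.\tag{6}$$
To run a design, draw the decision from $\pi(\cdot\mid z)$ and set mark $j$ to one with probability $\pi_j/\pi$. Define
$$H_j(Q,q)=\lambda I+N\int\sum_{(p',q')}\pi_j(p',q'\mid z)\,\mathbb 1\{(p',z)\in Q,\ q'\ge q\}\,U_j(p',z)U_j(p',z)^\top dz,$$
$$u(p,q;z)=\sum_{j=0}^Je_j\Big(1+Nh_j^k\,U_j(x)^\top H_j(Q_j(x),q)^{-1}U_j(x)\Big),\qquad\bar u(z)=\max_{(p,q)\in A(z)}u(p,q;z).$$

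**Lemma 2 (Design under censoring).** For every family $A(\cdot)$, some design satisfies $\int\bar u(z)\,dz\le C\,r(n)\log N$.

When a design is run for $N$ periods, (6) gives the box condition of Lemma 1, and $\mathbb EG_j\succeq\mu H_j$. The error bound of Lemma 1 is therefore at most $C_1u(p,q;z)$ for a constant $C_1$.

**Algorithm 2 (Online MLW).** *Input:* $T,\beta,L,\mu$. Set $K=T$, $\lambda=4C_0\log T$ and $A_1(z)=\mathcal A_T$. For epochs $i=1,2,\dots$, until the horizon ends:

1. Put $N=N_i=2^i\lceil\lambda\rceil$. Choose a design for $A_i(\cdot)$ as in Lemma 2, and run it for $N_i$ periods.
2. Compute $\hat\Pi$ from the sales of this epoch.
3. Let $A_{i+1}(z)$ contain the decisions in $A_i(z)$ whose approximate profit is within $2C_1\bar u(z)$ of the best in $A_i(z)$.

**Theorem 3 (Online regret).** Under Assumption 1 and for $T\ge2$, Algorithm 2 has $R_T\le CT^{1-\rho}(\log T)^{5/2}$. For $L$ as in Theorem 2, every policy has $R_T\ge T^{1-\rho}/C$ on some instance, even if it observes demand in full.

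Censoring therefore costs at most a logarithmic factor in the minimax regret.

## 4. Value of Multilevel Weights

The approximate model of Bertsimas and Kallus (2020) and Liu and Zhang (2023) maximizes
$$\sum_{i=1}^Nw^i(p,z)\big[p(D^i\wedge q)-cq+s(q-D^i)^+\big].\tag{7}$$
Call the weights *demand-independent* if they sum to one and depend only on $(p,z)$, on $x^1,\dots,x^N$ and on independent randomization. They may be negative. This covers nearest-neighbor, kernel and local polynomial weights with any tuning that does not use the demands. It does not cover trees whose splits use the demands.

A *random linear model* has $D(x)=A+B^\top x\in[0,L]$ on $\mathcal X$ with $\|B\|_\infty\le L$, where $(A,B)$ has an arbitrary unknown law.

**Theorem 4 (Random linear demand).** Let the $x^i$ be i.i.d. uniform, fix $z$, and let $L$ and $N$ be sufficiently large.

(a) For every $\varepsilon>0$, MLW with a suitable $\beta$ has regret at most $C_\varepsilon N^{-1/\max\{2,k\}+\varepsilon}$, with probability at least $1-1/N$, on every random linear model. Every method has regret at least $N^{-1/\max\{2,k\}}/C$, with probability at least $1/4$, on some random linear model.

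(b) For any demand-independent weights, there is a random linear model in which $\bar p$ is an optimal price and the following holds with probability at least $1/C$. Every order $\hat q$ that maximizes (7) at price $\bar p$ satisfies
$$\mathrm{Reg}(\bar p,\hat q;z)\ge N^{-1/(k+2)}/C.$$

In part (b), the optimal price is given and (7) is solved exactly. The loss thus comes from the approximate model, and a better solver cannot remove it. Table 1 compares the exponents.

**Table 1.** Regret exponents. A larger exponent means faster learning.

| Features $d$ | Limit for model (7) | MLW, $\beta=2$ | MLW, $\beta=3$ | MLW, $\beta\to\infty$ |
|---|---|---|---|---|
| 0 | 1/3 | 2/5 | 3/7 | 1/2 |
| 1 | 1/4 | 1/3 | 3/8 | 1/2 |
| 2 | 1/5 | 2/7 | 1/3 | 1/3 |
| 4 | 1/7 | 1/5 | 1/5 | 1/5 |

## 5. Conclusion

A single exponent describes distribution-free newsvendor pricing under higher-order sensitivity, both with historical demands and with online censored sales. It equals the exponent of mean regression up to an explicit threshold and is constant in $\beta$ beyond it. One set of demand-independent weights cannot attain it when $\beta\ge2$, while one set for each scale of the profit can.

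Several questions remain. Our algorithms take $\beta$ as known, and we have not studied their numerical performance. The lower bounds for feature-averaged and online regret use the full class of Assumption 1. Whether those rates improve on the smaller class of smooth random curves is open.

# E-Companion

## EC.1. Standard Results

Besides scalar concentration and moment inequalities, we use three known results.

**Matrix Chernoff bound** (Tropp 2012, Theorem 1.1). Let $X_i$ be independent positive semidefinite $M\times M$ matrices with $\|X_i\|\le R$ and $\sum_i\mathbb EX_i=I$. Then $\sum_iX_i\succeq I/2$ with probability at least $1-Me^{-1/(8R)}$.

**Testing inequalities** (Tsybakov 2009, Chapter 2). For laws $\mathbb P,\mathbb P'$ with Kullback–Leibler divergence $\mathrm{KL}$, and any event $E$,
$$|\mathbb P(E)-\mathbb P'(E)|\le\sqrt{\mathrm{KL}/2},\qquad\mathbb P(E)+\mathbb P'(E^c)\ge\tfrac12e^{-\mathrm{KL}}.$$

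**Minimax theorem** (Sion 1958). For a continuous convex–concave function on a product of compact convex sets, the minimum and maximum can be exchanged.

## EC.2. Proofs

### Proof of Proposition 1

In case (a), the chain rule gives $|\varphi(g(\cdot,\omega))|_i\le C|\varphi|_i$ for $i\le\beta$. Averaging over $\omega$ preserves this bound. In case (b), write
$$\mathbb E\varphi(D(x))=\varphi(0)+\int(\varphi(y)-\varphi(0))f(y\mid x)\,\nu(dy)$$
and use $|\varphi(y)-\varphi(0)|\le L'|\varphi|_1$. ∎

### Proof of Lemma 1

Fix a level $j$, a box $Q$ and a grid order $q$. Write $h,e,\mathcal I,G,U$ for the corresponding objects, and put
$$U_i=U(x^i),\qquad g(x)=\mathbb E\psi_j(D(x)-q),\qquad\xi_i=\psi_j(D^i-q)-g(x^i).$$

*Step 1: concentration.* We claim that, except with probability $4Me^{-\lambda/(8M)}$,
$$G\succeq\tfrac12\mathbb EG,\qquad|\mathcal I|\le CNh^k,\qquad\Big\|G^{-1/2}\sum_{i\in\mathcal I}U_i\xi_i\Big\|\le C2^{-j}\sqrt\lambda.\tag{EC.1}$$

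For the first bound, multiply $G$ on both sides by $(\mathbb EG)^{-1/2}$. Since $\mathbb EG\succeq\lambda I$, each random summand then has norm at most $M/\lambda$. Split the deterministic summand into $\lceil\lambda\rceil$ equal parts, each of norm at most $1/\lambda$. The matrix Chernoff bound applies with $R=M/\lambda$.

For the second, $|\mathcal I|$ is binomial with mean at most $Nh^k/\mu$. It exceeds twice its mean plus $\lambda$ with probability at most $e^{-\lambda}$. Moreover, $\lambda\le Nh^k$ by (3).

For the third, condition on all covariates, orders and marks. The $\xi_i$ are independent, centered and bounded by $C2^{-j}$. Each of the $M$ coordinates is a linear combination of the $\xi_i$ whose squared coefficients sum to at most one. By Hoeffding's inequality, it is at most $C2^{-j}\sqrt\lambda$ in absolute value, except with probability $2e^{-\lambda}$.

There are at most $N$ levels, $2^kN$ boxes per level and $K+1$ orders. For $C_0$ large enough, (EC.1) therefore holds for all triples $(j,Q,q)$ with probability at least $1-\delta$.

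*Step 2: the error at one level.* Assumption 1 and (2) give $|g|_\beta\le C2^{j(\beta-1)}$. By Taylor's theorem and (3), on $Q$ we can write
$$g=\theta^\top U+R,\qquad|R|\le C2^{j(\beta-1)}h^\beta=Ce.$$
Since $|g|\le C2^{-j}$ and $e\le2^{-j}$, the polynomial $\theta^\top U$ is bounded by $C2^{-j}$ on $Q$. Norms on polynomials of degree less than $\beta$ on the unit cube are equivalent, so $\|\theta\|\le C2^{-j}$.

Fix $x\in Q$, and put $w_i=w^i_j(x,q)$ and $W=U(x)^\top G^{-1}U(x)$. The definition of the weights gives $\sum_iw_i^2\le W$ and
$$\sum_{i\in\mathcal I}w_i\psi_j(D^i-q)-g(x)=-\lambda U(x)^\top G^{-1}\theta+\Big(\sum_{i\in\mathcal I}w_iR(x^i)-R(x)\Big)+U(x)^\top G^{-1}\sum_{i\in\mathcal I}U_i\xi_i.$$
By Cauchy–Schwarz, $G\succeq\lambda I$ and (EC.1), the three terms are bounded in absolute value by
$$C2^{-j}\sqrt{\lambda W},\qquad Ce\big(1+\sqrt{|\mathcal I|W}\big),\qquad C2^{-j}\sqrt{\lambda W}.$$
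Let $v=Nh^kU(x)^\top(\mathbb EG)^{-1}U(x)$. Then $Nh^kW\le2v$ by (EC.1), and $2^{-j}\sqrt\lambda=e\sqrt{Nh^k}$ by (3). The error at this level is thus at most $Ce(1+\sqrt v)\le Ce(1+v)$.

*Step 3: summation.* By (2) and (3), stopping the expansion at level $J$ costs at most $2^{-J}\le Ce_J$. Summing over the levels and comparing (1) with (5) proves the lemma. ∎

### Proof of Theorem 1

A level-$j$ box has uniform measure between $(h_j/2)^k$ and $h_j^k$. Assumption 2 therefore gives the box condition of Lemma 1. The Gram matrix of the monomials on the unit cube is positive definite, so Assumption 2 also gives $\mathbb EG_j(Q,q)\succeq Nh_j^kI/C$. Lemma 1 with $K=N$ yields $|\hat\Pi-\Pi|\le Cr(n)$ on $\mathcal A_N$, for all $z$.

An optimal order lies in $[0,L]$. On this range $\Pi$ is Lipschitz in $q$. It is Lipschitz in $p$ by the case $i=1$ of Assumption 1, applied to smooth approximations of $y\mapsto y\wedge q$. Restricting to the grid therefore costs at most $C/N\le Cr(n)$. The total regret is at most $Cr(n)$, and (4) completes the proof. ∎

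### Proof of Theorem 2

*Step 1: the instances.* Let $n\ge1$ be a real number, and let $\eta>0$ be a small constant. Consider two parameter choices:

- $1/h=4\lceil n^{1/(2\beta+k)}\rceil$, $\sigma=1$, $\alpha=\eta h^\beta$;
- $1/h=4\lceil n^{1/k}\rceil$, $\sigma=h$, $\alpha=\eta$.

Take the one with the larger $\alpha\sigma$. Then
$$\sigma\ge h,\qquad\alpha(\sigma/h)^\beta=\eta,\qquad n\alpha^2h^k\le\eta^2,\qquad\alpha\sigma\ge\eta n^{-\rho}/C.\tag{EC.2}$$

Choose a smooth $\gamma$, compactly supported in $(0,1)$, such that $\Lambda=\gamma^{(\beta)}$ equals one on $[\tau(\underline p),\tau(\bar p)]$. For example, multiply $t^\beta/\beta!$ by a cutoff function.

Divide each side of $\mathcal X$ into $1/h$ equal parts. A *bump* is a rescaled copy of a fixed smooth function with values in $[0,1]$. It is supported inside one box and equals one on the concentric box with half the side lengths. Let $\chi$ be a sum of bumps on distinct boxes, and define
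$$D(x)=g(p)+\sigma\xi,\qquad g(p)=\frac{\bar p-c}{p-c}-\frac{\sigma\tau(p)}2,$$
where $\xi$ has density $1-\alpha\chi(x)\Lambda''(t)$ on $[0,1]$. For small $\eta$, this density lies in $[1/2,3/2]$. Its divergence from the uniform density, in either direction, is at most $C\alpha^2$.

*Step 2: Assumption 1 holds.* Demand is positive and bounded by a constant. We have
$$\mathbb E\varphi(D(x))=\int_0^1\varphi(g(p)+\sigma t)\,dt-\alpha\chi(x)\int_0^1\varphi(g(p)+\sigma t)\,\gamma^{(\beta+2)}(t)\,dt.$$
Proposition 1(a) covers the first term. Differentiate the second term $i\le\beta$ times, and consider a summand in which $i'$ derivatives fall on $\chi$. It is bounded by a sum of terms
$$C\alpha h^{-i'}\Big|\int_0^1\varphi^{(m)}(g(p)+\sigma t)\,\gamma^{(\beta+2)}(t)\,dt\Big|,\qquad1\le m+i'\le i.$$
Integrating by parts $i'$ times bounds each term by $C\alpha(\sigma/h)^{i'}|\varphi|_i$. By (EC.2), this is at most $C|\varphi|_i$. These constants do not depend on $n$ or $L$, so Assumption 1 holds for $L$ sufficiently large.

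*Step 3: the profit.* An optimal order has the form $q=g(p)+\sigma t$ with $t\in[0,1]$. The distribution function of $\xi$ is $t-\alpha\chi(x)\Lambda'(t)$. Substituting in (1) gives
$$\Pi(p,q;z)=\bar p-c+\sigma(p-s)\Big[\alpha\chi(x)\Lambda(t)-\tfrac12(t-\tau(p))^2\Big].$$
Where $\chi=0$, the profit is at most $\bar p-c$. Where $\chi=1$, the choice $t=\tau(p)$ earns $\bar p-c+\alpha\sigma(p-s)$. So if $\chi(\cdot,z)$ attains the value one, every decision with $\chi(\hat p,z)=0$ has regret at least $\alpha\sigma(\underline p-s)$.

*Step 4: part (a).* Take $n=N$, and let $I_1,\dots,I_{1/h}$ be the price intervals. Independently for each feature box $Z$, draw one interval $I_i$ uniformly and place a bump on $I_i\times Z$. This defines a prior on instances.

Fix $Z$, a feature $z$ in its concentric half-size box, and the bumps over all other feature boxes. Let $\mathbb P_i$ be the law of the experiment when the bump over $Z$ is on $I_i$. Let $\mathbb P_0$ be the law with no bump over $Z$. By the chain rule for divergence,
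$$\mathrm{KL}(\mathbb P_0,\mathbb P_i)\le C\alpha^2\,\mathbb E_0\#\{t:x^t\in I_i\times Z\}.$$
The expected counts sum over $i$ to at most $nh^d$. Hence the average divergence is at most $C\alpha^2nh^k\le C\eta^2$. The first testing inequality and Jensen's inequality give, for small $\eta$,
$$h\sum_i\mathbb P_i(\hat p(z)\in I_i)\le h+C\eta\le\tfrac12.$$
By Step 3, the expected regret at $z$ under the prior is at least $\alpha\sigma(\underline p-s)/2$. Such features have total measure $2^{-d}$. By (EC.2),
$$\mathbb E_{\rm prior}\,\mathbb E\int\mathrm{Reg}(\hat p,\hat q;z)\,dz\ge n^{-\rho}/C.\tag{EC.3}$$
This proves (a). The prior depends only on $n$, and (EC.3) holds for every method that uses at most $n$ observations.

*Step 5: part (b).* Take $n=N/\log(1/\delta)$. Use two instances with one bump each, over $I_1$ and $I_2$ respectively. Translate both bumps so that their feature boxes are centered at $z$, and restrict them to $\mathcal X$. For small $\eta$, the divergence between the two experiments is at most
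$$CN\alpha^2h^k\le C\eta^2\log(1/\delta)\le\tfrac12\log(1/\delta).$$
The second testing inequality gives $\mathbb P_1(\hat p\notin I_1)+\mathbb P_2(\hat p\in I_1)\ge\sqrt\delta/2>2\delta$. Step 3 and (EC.2) complete the proof. ∎

### Proof of Corollary 1

For each decision $a=(p,q)$, extend $l(a,\cdot)$ to a Lipschitz function on $\mathbb R^{m''}$. Let $l_j(a,\cdot)$ be its convolution with a smooth, compactly supported probability density at scale $2^{-j}$. Then $|l_j-l|\le C2^{-j}$ and $|l_j(a,\cdot)|_\beta\le C2^{j(\beta-1)}$.

The functions $l_0(a,\cdot)$ and $l_j(a,\cdot)-l_{j-1}(a,\cdot)$ thus satisfy the analogue of (2), uniformly in $a$. Use them in place of $\psi_j(\cdot-q)$, with all records in each box, and evaluate the estimates at $x=(p,z)$.

The proof of Lemma 1 uses only the bounds (2) and Assumption 1. Its union bound now runs over a decision grid of mesh $1/N$, which has polynomial size, so only $C_0$ changes. The proof of Theorem 1 then applies to the grid minimizer. ∎

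### Proof of Lemma 2

For any measurable probabilities $\pi'(\cdot\mid z)$ on $A(z)$, define
$$S_j(Q,q)=\int\sum_p\pi'(p,q\mid z)\,\mathbb 1\{(p,z)\in Q\}\,U_j(p,z)U_j(p,z)^\top dz.$$
The integral of $u$ under $\pi'$ is
$$F(H,S)=\sum_je_j\Big(1+Nh_j^k\sum_{Q,q}\operatorname{tr}\big[H_j(Q,q)^{-1}S_j(Q,q)\big]\Big).$$
Its supremum over $\pi'$ is $\int\bar u(z)\,dz$.

The attainable tuples $H$ and $S$ form bounded convex sets in finite dimensions, and every $H_j(Q,q)\succeq\lambda I$. On the closures of these sets, $F$ is uniformly continuous, convex in $H$ and affine in $S$. By the minimax theorem, it suffices to find, for each $\pi'$, a design with $F\le Cr(n)\log N$. Passing from the closures back to the sets changes only the constant.

Given $\pi'$, let $m_Q$ be the mass that $\pi'(\cdot\mid z)\,dz$ places on the level-$j$ box $Q$. Put $t_Q=\min\{1,h_j^k/m_Q\}$. Take $\pi=\pi'$, and take $\pi_j=t_Q\pi'$ on $Q$. This design satisfies (6), and
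$$H_j(Q,q)=\lambda I+Nt_Q\sum_{q'\ge q}S_j(Q,q').$$
Concavity of $\log\det$ gives $\operatorname{tr}[Y^{-1}(Y-X)]\le\log\det Y-\log\det X$ for positive definite $X$ and $Y$. Apply this to consecutive grid orders, from the largest down. The sum telescopes:
$$Nt_Q\sum_q\operatorname{tr}\big[H_j(Q,q)^{-1}S_j(Q,q)\big]\le\log\det\big(H_j(Q,0)/\lambda\big)\le M\log(1+N).$$
Finally, $h_j^k\sum_Qt_Q^{-1}\le\sum_Q(h_j^k+m_Q)\le2^k+1$. Hence $F\le Cr(n)\log N$. ∎

### Proof of Theorem 3

Given the earlier epochs, the records within an epoch are i.i.d. Apply Lemma 1 with $\delta=T^{-2}$ to each completed epoch. This is allowed because $\lambda\le N_i\le T$ and $K=T$. With probability at least $1-1/T$, every completed epoch satisfies $|\hat\Pi-\Pi|\le C_1\bar u(z)$ on $A_i(z)$, for all $z$.

On this event, a best grid decision is never eliminated. Every decision in $A_{i+1}(z)$ is therefore within $4C_1\bar u(z)$ of it. The feature density is at most $1/\mu$, so by Lemma 2 and (4), epoch $i+1$ contributes at most
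$$CN_{i+1}\,r(N_i/\lambda)\log T\le CN_i^{1-\rho}(\log T)^{2+\rho}.$$
The first epoch, the grid error and the failure event together contribute at most $C\log T$. The $N_i$ grow geometrically and $\rho<1/2$, so summation gives the upper bound.

For the lower bound, use uniform features and the prior in (EC.3) with $n=T$. In each period, the policy maps at most $T$ observations and a fresh uniform feature to a decision. Its expected regret under the prior is thus at least $T^{-\rho}/C$ in every period. Summing over periods proves the claim. ∎

### Proof of Theorem 4

By Proposition 1(a), random linear models satisfy Assumption 1 for every $\beta$, with a constant that may depend on $\beta$. As $\beta\to\infty$, $\rho$ tends to $1/\max\{2,k\}$. Theorem 1 therefore gives the upper bound in (a). We turn to the lower bounds.

*Step 1: the instances.* Put $x_0=(\bar p,z)$, $\tau=\tau(\bar p)$, $\kappa=\min\{\tau,1-\tau\}$ and $D_0=3+\bar p-s$. All instances have the form
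$$D(x)=D_0+Y+B^\top(x-x_0).$$
Here $Y\in[-2,2]$ and $B\in[-b,0]^k$ are independent. The constant $b\le1$ is small enough that $|B^\top(x-x_0)|\le1/2$ on $\mathcal X$.

For every realization, $(p-s)D(p,z)$ is nondecreasing in $p$. So is $(p-s)(D(p,z)\wedge q)$. Hence $\Pi(p,q;z)\le\Pi(\bar p,q;z)$, and it suffices to study the order at $\bar p$. Write $q=D_0+y$ and measure profit in units of $\bar p-s$. Its slope in $y$ is $\tau-F(y)$, where $F$ is the distribution function of $Y$.

In a *two-point instance*, $B=0$, and $Y$ equals $-2$ with probability $\tau'$ and $2$ otherwise.

In a *crossing instance*, the coordinates of $B$ are independent with a fixed smooth density compactly supported in $(-b,0)$. Choose a smooth $\gamma$, compactly supported in $(-1,1)$, such that $\Gamma=\gamma^{(k+1)}$ equals one on $[-1/2,1/2]$. For $h\le1/2$ and $-2\le y<2$, set
$$F(y)=\tau+\kappa\Big[\theta_0+\operatorname{clip}\Big(\frac y{2h}\Big)+\theta_1\Gamma\Big(\frac yh\Big)\Big],$$
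where clip truncates to $[-1/2,1/2]$. Set $F=0$ below $-2$ and $F=1$ from $2$ on. This is a distribution function when $|\theta_0|,|\theta_1|\le2\eta$, for a small constant $\eta\le1/6$.

We use only $\theta_0+\theta_1=\pm\eta$. Then $F(y)-\tau=\kappa(y/(2h)\pm\eta)$ for $|y|\le h/2$, so the optimal order is $y^*=\mp2\eta h$. By concavity of profit in $y$,
$$|y-y^*|\ge\eta h\quad\Longrightarrow\quad\text{regret}\ge\kappa\eta^2h/4.\tag{EC.4}$$

*Step 2: $\theta_1$ has little effect away from $x_0$.* The parameter $\theta_1$ contributes $\kappa\theta_1\Delta(x,y)$ to the distribution function of $D(x)-D_0$, where
$$\Delta(x,y)=\mathbb E\,\Gamma\big(y/h-B^\top v\big),\qquad v=(x-x_0)/h.$$
Put $\omega(x)=\min\{1,\|v\|_\infty^{-k-1}\}$. We claim that
$$\sup_y|\Delta(x,y)|+\int|\partial_y\Delta(x,y)|\,dy\le C\omega(x),\qquad\mathbb E\,\omega(x^i)\le Ch^k.\tag{EC.5}$$
The first left side is always at most $\|\Gamma\|_\infty+\|\Gamma'\|_1$. For $v\ne0$, let $\varrho$ be the density of $B^\top v$. It is a convolution in which one factor is the fixed density rescaled by a coordinate of $v$ of size $\|v\|_\infty$. Hence $\|\varrho^{(k+1)}\|_1\le C\|v\|_\infty^{-k-1}$. The identity $\Gamma*\varrho=\gamma*\varrho^{(k+1)}$ now gives the first bound. The second holds because $\min\{1,\|v\|_\infty^{-k-1}\}$ is integrable on $\mathbb R^k$.

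*Step 3: the lower bound in (a).* For $k\ge2$, take $h=N^{-1/k}$, $\theta_0=0$ and $\theta_1=\pm\eta$. By (EC.5), the two laws of the data are within total variation $C\eta Nh^k\le1/2$, for small $\eta$. Under one of them, the order falls on the wrong side of $y=0$ with probability at least $1/4$. Then (EC.4) applies.

For $k=1$, take the two-point instances with $\tau'=\tau\pm\eta N^{-1/2}$. The divergence between the two laws of the data is at most $C\eta^2$. An order on the wrong side of zero loses at least $2\eta N^{-1/2}$. The same testing argument applies.

*Step 4: part (b) for concentrated weights.* Put $h=\eta_0N^{-1/(k+2)}$, with a small constant $\eta_0$ chosen in Step 5. Write $w_i=w^i(\bar p,z)$ and $V=\|w\|_2$. The law of the weights does not depend on the instance. The slope of (7) in $y$ is $\tau-\hat F(y)$, where
$$\hat F(y)=\sum_iw_i\mathbb 1\{D^i-D_0\le y\}.$$

Suppose first that $\mathbb P(V\ge h)\ge1/2$. Consider a two-point instance with $\tau'\in[\tau/2,\tau]$, and condition on the weights. The variable $X=\hat F(0)-\tau'$ has mean zero, variance $\tau'(1-\tau')V^2$ and fourth moment at most $3V^4$. Hölder's inequality gives
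$$\mathbb EX^+=\tfrac12\mathbb E|X|\ge\tfrac12(\mathbb EX^2)^{3/2}(\mathbb EX^4)^{-1/2}\ge V/C.$$
The Paley–Zygmund inequality for $X^+$ then gives $\mathbb P(X>\eta_1V)\ge\eta_1$, where $\eta_1>0$ depends only on $\tau$.

Take $\tau'=\tau-\eta_1h$. With probability at least $\eta_1/2$, we have $\hat F(0)>\tau$. On this event the slope of (7) is positive below $-2$ and negative above it. Its only maximizer is $y=-2$, whose regret is $4\eta_1h$.

*Step 5: part (b) for dispersed weights.* Suppose instead that $\mathbb P(V<h)>1/2$. Take the crossing instances
$$(\theta_0,\theta_1)=(-\eta,2\eta)\qquad\text{and}\qquad(\theta_0,\theta_1)=(\eta,-2\eta).$$
Their optimal orders are $-2\eta h$ and $2\eta h$, respectively. Generate both data sets with the same covariates and weights. Let $\hat F_1,\hat F_2$ be their weighted distribution functions. Let $\bar F_1,\bar F_2$ be the conditional means given the covariates and weights.

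The weights sum to one. For $|y|\le h$, (EC.5) and Cauchy–Schwarz therefore give
$$\bar F_2(y)-\bar F_1(y)=2\kappa\eta-4\kappa\eta\sum_iw_i\Delta(x^i,y)\ge2\kappa\eta\Big[1-CV\Big(\sum_i\omega(x^i)^2\Big)^{1/2}\Big].$$
Also $\mathbb E\,h^2\sum_i\omega(x^i)^2\le CNh^{k+2}=C\eta_0^{k+2}$. Choose $\eta_0$ small. By Markov's inequality, outside an event of probability $1/8$, $V<h$ implies
$$\bar F_2-\bar F_1\ge\kappa\eta\quad\text{on }[-h,h].\tag{EC.6}$$

Each $\hat F_m(y)$ has conditional standard deviation at most $V/2$. Hence
$$\mathcal E=\int_{-h}^h\big(|\hat F_1-\bar F_1|+|\hat F_2-\bar F_2|\big)\,dy$$
has conditional mean at most $2h^2$ when $V<h$. For large $N$, Markov's inequality gives $\mathbb P(V<h,\ \mathcal E\ge2\kappa\eta^2h)\le1/8$. So with probability at least $1/4$, both (EC.6) and $\mathcal E<2\kappa\eta^2h$ hold.

On this event, suppose that both weighted objectives have maximizers $y_1,y_2$ with regret below $\kappa\eta^2h/4$. By (EC.4), $y_1\in(-3\eta h,-\eta h)$ and $y_2\in(\eta h,3\eta h)$. Their optimality gives
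$$\int_{y_1}^{y_2}(\tau-\hat F_1)\,dy\le0\le\int_{y_1}^{y_2}(\tau-\hat F_2)\,dy.$$
Subtracting and using (EC.6), we obtain
$$0\ge\int_{y_1}^{y_2}(\hat F_2-\hat F_1)\,dy\ge2\kappa\eta^2h-\mathcal E>0,$$
a contradiction. Hence, for one of the two instances, with probability at least $1/8$ every maximizer has regret at least $\kappa\eta^2h/4$. Since $h=\eta_0N^{-1/(k+2)}$, Steps 4 and 5 prove (b). ∎
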